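# A Short Proof of the Minimax Affine Risk Formula for Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider affine estimation of a linear functional over a convex set, from indirect data whose noise covariance need not have a bounded inverse. The main theorem of Zhao and Kulasekera expresses the minimax affine risk as a limit of risks of hardest one-dimensional subproblems. We prove this theorem by a single Hahn–Banach extension, without its continuity and modulus assumptions. We then show that the limit can be removed under a closedness condition. Two examples show that this condition cannot be omitted, and that an intermediate identity in the original argument holds only as an inequality.

## 1 Introduction

Consider the observation model

$$y=Kx+Z. \tag{1}$$

The unknown $x$ lies in a nonempty convex subset $\mathcal F$ of a real Hilbert space $X$, and $K$ maps the span of $\mathcal F$ linearly into a real Hilbert space $U\neq\{0\}$. The noise $Z$ is a bounded, injective linear map from $U$ to the mean zero random variables in $\mathscr L_2(\Omega,\mathscr F,P)$. Its inverse may be unbounded. The quantity of interest is $L(x)=L_1x+l$, with $L_1$ linear and $l$ constant. The affine estimators and their maximum risks over a set $\mathcal A\subseteq\mathcal F$ are

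$$\hat L(w,d)=\langle w,Kx\rangle+Zw+d,\qquad R_{\mathcal A}(\hat L)=\sup_{x\in\mathcal A}E_x\big(\hat L-L(x)\big)^2, \tag{2}$$

where $w\in U$ and $d\in\mathbb R$. Writing $[x_1,x_2]$ for a line segment, we compare

$$M=\inf_{\hat L\text{ affine}}R_{\mathcal F}(\hat L)\qquad\text{with}\qquad \rho_0=\sup_{x_1,x_2\in\mathcal F}\ \inf_{\hat L\text{ affine}}R_{[x_1,x_2]}(\hat L).$$

For white noise and a closed symmetric $\mathcal F$, the formula of Ibragimov and Khasminskii (1984) amounts to

$$M=\rho_0. \tag{3}$$

Donoho and Liu (1991) treated sets without symmetry, and Donoho (1994) allowed indirect data and a boundedly invertible covariance. Their method builds an estimator from an extremal pair for a modulus of continuity. When no such pair exists, it requires truncation and a passage to weak limits; see also Cai and Low (2004, Section 2). Related results follow from minimax theorems. Juditsky and Nemirovski (2009) used one for compact sets in finite dimensions, and Polyanskiy and Wu (2019) used one to recover the white noise result up to constant factors.

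Zhao and Kulasekera (2005) studied model (1), which includes fractional Brownian noise. To handle the unbounded inverse, they fixed a unit vector $v\in U$ and introduced the sets

$$W_a=\{w\in U:\langle w,v\rangle=a,\ \|w\|\le1\},\qquad 0<a<1. \tag{4}$$

The corresponding restricted risks are

$$M_a=\inf_{w\in W_a;\,c,d\in\mathbb R}R_{\mathcal F}\big(\hat L(cw,d)\big),\qquad \rho_a=\sup_{x_1,x_2\in\mathcal F}\ \inf_{w\in W_a;\,c,d\in\mathbb R}R_{[x_1,x_2]}\big(\hat L(cw,d)\big).$$

Their main result, Theorem 3 of that paper, states that for every convex $\mathcal F$ and a suitable $v$,

$$M=\lim_{a\to0}M_a=\lim_{a\to0}\rho_a. \tag{5}$$

They assume that $K$ and $L$ are uniformly continuous on $\mathcal F$, and that the modulus of $L$ relative to $K$ is finite. Theirs is the only argument for (5) known to us. It uses nine lemmas and two preliminary theorems to find a hardest segment, control the best direction as that segment is perturbed, and pass from bounded to general $\mathcal F$.

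In this article we prove (5) directly and without those assumptions. The proof uses no extremal pair, modulus of continuity, truncation of $\mathcal F$ or minimax theorem. Its first step alone gives (3) in Donoho's setting.

The method comes from optimal recovery. Obtaining an optimal linear rule from the Hahn–Banach theorem goes back to Smolyak (1965), and for bounded deterministic errors to Marchuk and Osipenko (1975) and Micchelli and Rivlin (1977). The closest formulation we know is Proposition 6 of Foucart and Paouris (2023). It works on the product of the parameter and data spaces, with the maximum of two Minkowski gauges. Gauges and duality also appear in the analysis of minimax linear weights by Hirshberg and Wager (2017), and the link between optimal recovery and statistical estimation is due to Donoho (1994). Our observation is that replacing the maximum of the gauges by their root sum of squares gives the exact mean squared error in one step.

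The proof has two parts. First, a common bound on the one-dimensional risks says that $L_1$, viewed on the graph of $K$, is dominated by a seminorm. Any dominated extension supplies an estimator obeying that bound on all of $\mathcal F$, so $M\le\rho_a\le M_a$. Second, $M_a\to M$ by convexity of the risk. This second part, including the choice of $v$, follows Zhao and Kulasekera.

Section 2 states the results. Section 3 gives two examples, which correct auxiliary statements of Zhao and Kulasekera. Section 4 contains the proofs. The whole proof of (5) consists of Sections 2.1 and 4.1.

## 2 Minimax Affine Risk for Subproblems and for the Full Problem

Only the assumptions made in describing (1) are in force. Risks may take the value $+\infty$.

### 2.1 The one-dimensional subproblems

Let $D=\{(x_2-x_1)/2:x_1,x_2\in\mathcal F\}$. This set is convex and symmetric about $0$. Put

$$Q(w,h)=\big(L_1h-\langle w,Kh\rangle\big)^2+\|Zw\|^2,\qquad R(w)=\sup_{h\in D}Q(w,h).$$

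The risk of $\hat L(w,d)$ at $x$ is $(L(x)-\langle w,Kx\rangle-d)^2+\|Zw\|^2$. The least uniform distance from a real function to a constant is half its oscillation. Hence

$$\min_d R_{\mathcal F}\big(\hat L(w,d)\big)=R(w),\qquad \min_d R_{[x_1,x_2]}\big(\hat L(w,d)\big)=Q\Big(w,\frac{x_2-x_1}{2}\Big). \tag{6}$$

In particular, $M=\inf_wR(w)$. For $w\ne0$, minimizing a quadratic in $c$ gives

$$\min_c Q(cw,h)=\frac{(L_1h)^2}{1+\langle w,Kh\rangle^2/\|Zw\|^2}.$$

Accordingly, for a nonempty set $W\subseteq U\setminus\{0\}$ we define

$$N_W(u)=\sup_{w\in W}\frac{|\langle w,u\rangle|}{\|Zw\|},\qquad \rho(W)=\sup_{h\in D}\frac{(L_1h)^2}{1+N_W(Kh)^2}, \tag{7}$$

where a fraction with infinite denominator is zero. Then $\rho_a=\rho(W_a)$ and $\rho_0=\rho(U\setminus\{0\})$.

### 2.2 The full problem

The following result carries a bound for segments over to the whole parameter space.

**Theorem 1.** *Let $W\subseteq U\setminus\{0\}$ be nonempty. Suppose there is a finite $\kappa$ with $\|w\|\le\kappa\|Zw\|$ for all $w\in W$. Then some affine estimator satisfies $R_{\mathcal F}(\hat L)\le\rho(W)$.*

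The direction of this estimator is not required to come from $W$, and $W$ need not be convex. Taking $W=W_a$ leads to the main theorem.

**Theorem 2.** *Let $\mathcal F$ be convex. For every unit vector $v$ and every $a\in(0,1)$,*

$$M\le\rho_a\le M_a.$$

*Moreover, there is a unit vector $v$ for which (5) holds.*

We next ask when the limit in (5) can be replaced by $\rho_0$. A sufficient condition concerns the convex set

$$C=\{(Kh,L_1h):h\in D\}\subseteq U\times\mathbb R.$$

**Theorem 3.** *If $C$ is closed, then $M=\rho_0$.*

In the corollary below, case (a) is Donoho's setting. Cases (b) and (c) cover the parameter spaces in Lemmas 4 and 5 of Zhao and Kulasekera. The last condition in (c) is their Assumption 2.

**Corollary 4.** *For convex $\mathcal F$, we have $M=\rho_0$ in each of the following cases.*

*(a) $Z$ has a bounded inverse on its range.*

*(b) $\mathcal F$ is closed and bounded, and $K$ and $L$ are continuous on $\mathcal F$.*

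*(c) $\mathcal F$ is closed, $\mathcal F=-\mathcal F$, $K$ and $L$ are continuous on $\mathcal F$, and $\{h\in D:\|Kh\|\le m\}$ is bounded for every $m>0$.*

## 3 Examples

Both examples satisfy all the standing assumptions of Zhao and Kulasekera (2005), as well as their Assumption 2. Neither is used in the proofs.

### 3.1 Step functions in Brownian noise

Let $X=U=\mathscr L_2[0,1]$, let $K$ be the identity, and let $L(f)=\int_0^1f$. Take $\mathcal F$ to be the space of step functions, and let $Zw=\int_0^1w(t)B_t\,dt$ for a standard Brownian motion $B$. Then

$$\|Zw\|^2=\int_0^1\Big(\int_s^1w(t)\,dt\Big)^2ds,$$

so $Z$ is bounded and injective. Since $D=\mathcal F$ is a dense subspace, $R(w)$ is finite only for $w\equiv1$. Thus $M=1/3$.

A nonzero step function $h$ vanishes up to some $t_0\in[0,1)$ and equals a constant $\beta\ne0$ just to the right of $t_0$. Let

$$w_\delta=\delta^{-1}\big(\mathbf 1_{(t_0,t_0+\delta)}-\mathbf 1_{(t_0-\delta,t_0)}\big),$$

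with the second indicator omitted if $t_0=0$. For small $\delta$ we have $\langle w_\delta,h\rangle=\beta$. Also $\|Zw_\delta\|\le\sqrt\delta$, because $Zw_\delta$ is an average of Brownian increments over intervals of length at most $\delta$. Hence $N_{U\setminus\{0\}}(h)=\infty$, and

$$\rho_0=0<\tfrac13=M.$$

So (3) can fail for a symmetric convex set that is not closed. Equation (5) and Corollary 4 of Zhao and Kulasekera, which assert (3) without closedness, therefore need a further hypothesis.

### 3.2 A square in the plane

Let $X=U=\mathbb R^2$, let $K$ be the identity, and let $\|Zw\|=\|w\|$. Subscripts in this example denote coordinates. Take $L(x)=x_2$, $\mathcal F=[-1,1]^2$, $v=(1,0)$ and $a=1/\sqrt2$. Then

$$R(w)=\big(|w_1|+|1-w_2|\big)^2+\|w\|^2,$$

whose minimum is $1/2$. The multiples of elements of $W_a$ are the vectors with $|w_1|\ge|w_2|$. For these, $R(w)\ge1=R(0)$. Finally, $N_{W_a}(h)\ge|h_2|/\sqrt2$, with equality at $h=(0,1)$. By (7),

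$$M=\tfrac12,\qquad\rho_a=\tfrac23,\qquad M_a=1.$$

Both inequalities in Theorem 2 can thus be strict. Theorems 1 and 2 of Zhao and Kulasekera assert that $\rho_a=M_a$ for each fixed $a$, and their derivation of (5) uses this identity. The example shows that the identity fails in general. Our proof does not need it.

## 4 Proofs

We use the Hahn–Banach theorem in the following form. If $p$ is a seminorm on a real vector space, a linear functional $\Phi$ on a subspace with $|\Phi|\le p$ extends linearly to the whole space with the same bound.

We also use the Riesz representation theorem and standard facts about the weak topology of a Hilbert space. Closed convex sets are weakly closed, and they are weakly compact if bounded. For Theorem 3 only, we use that a weakly bounded sequence has a weakly convergent subsequence.

### 4.1 Proofs for the main result

**Proof of Theorem 1**

We may assume that $r=\sqrt{\rho(W)}$ is finite. Write $N=N_W$. This is a seminorm on $U$, and

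$$N(u)\le\kappa\|u\|,\qquad N(Z^*Zu)\le\|Zu\|\qquad(u\in U). \tag{8}$$

The first bound follows from the hypothesis. The second follows from $|\langle w,Z^*Zu\rangle|\le\|Zw\|\,\|Zu\|$.

Let $E$ be the linear span of $D$. As $D$ is convex and symmetric, its gauge $\gamma(h)=\inf\{t>0:h/t\in D\}$ is a seminorm on $E$. Therefore

$$p(h,u)=r\sqrt{\gamma(h)^2+N(u)^2}$$

is a seminorm on $E\times U$. If $t>\gamma(h)$, then $h/t\in D$, and (7) gives $(L_1h)^2\le r^2\big(t^2+N(Kh)^2\big)$. Letting $t\downarrow\gamma(h)$, we obtain

$$|L_1h|\le p(h,Kh)\qquad(h\in E).$$

By the Hahn–Banach theorem, the functional $(h,Kh)\mapsto L_1h$ extends to a linear functional $\Phi$ on $E\times U$ with $|\Phi|\le p$. The first bound in (8) shows that $\Phi(0,\cdot)$ is continuous, so it equals $\langle w,\cdot\rangle$ for some $w\in U$. Thus

$$\Phi(h,u)=\Phi(h,Kh)+\Phi(0,u-Kh)=L_1h-\langle w,Kh\rangle+\langle w,u\rangle.$$

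Now fix $h\in D$ and put $b=L_1h-\langle w,Kh\rangle$. Since $\gamma(bh)\le|b|$, the second bound in (8) gives

$$b^2+\|Zw\|^2=\Phi(bh,Z^*Zw)\le p(bh,Z^*Zw)\le r\sqrt{b^2+\|Zw\|^2}.$$

Hence $Q(w,h)\le r^2$ for every $h\in D$, and (6) completes the proof. ∎

**Proof of Theorem 2**

The set $W_a$ is nonempty and weakly compact, and it does not contain $0$. The function $w\mapsto\|Zw\|$ is continuous and convex, hence weakly lower semicontinuous. It therefore attains its minimum $m_a$ on $W_a$, and $m_a>0$ because $Z$ is injective. Theorem 1 with $\kappa=1/m_a$ gives $M\le\rho_a$. The inequality $\rho_a\le M_a$ holds because each segment lies in $\mathcal F$.

It remains to choose $v$ so that $\limsup_{a\to0}M_a\le M$. If $R(w)=\infty$ for all $w\ne0$, then $M_a=R(0)=M$ for any $v$, since $c=0$ is allowed. Otherwise, fix $w_0\ne0$ with $R(w_0)<\infty$ and set $v=w_0/\|w_0\|$.

Take any $w$ with $R(w)<\infty$, and let $z_t=(1-t)w+tw_0$. The affine function $t\mapsto\langle z_t,v\rangle$ is nonzero at $t=1$, so it has at most one zero. For every other $t\in(0,1)$, the vector $az_t/\langle z_t,v\rangle$ belongs to $W_a$ once $a$ is small enough. The function $R$ is convex, being a supremum of convex functions. Hence

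$$\limsup_{a\to0}M_a\le R(z_t)\le(1-t)R(w)+tR(w_0).$$

Let $t\downarrow0$, and then take the infimum over $w$. ∎

### 4.2 Proofs for the removal of the limit

**Proof of Theorem 3**

The inequality $\rho_0\le M$ is immediate. It suffices to show that $\rho_0\ge s^2$ whenever $s>0$ and $s^2<M$.

The sets $V_n=\{w\ne0:\|w\|\le n\|Zw\|\}$ increase to $U\setminus\{0\}$. For large $n$ they are nonempty, and Theorem 1 gives $\rho(V_n)\ge M>s^2$. By (7) and the symmetry of $D$, there is $h_n\in D$ with

$$L_1h_n>s\sqrt{1+N_{V_n}(Kh_n)^2}.$$

Put $t_n=1/L_1h_n$ and $u_n=t_nKh_n$. Then

$$(u_n,1)/t_n\in C,\qquad t_n^2+N_{V_n}(u_n)^2<s^{-2}. \tag{9}$$

Every $w\ne0$ lies in $V_n$ for large $n$, so (9) shows that $(u_n)$ is weakly bounded. Along a subsequence, $t_n\to t\ge0$ and $u_n\to u$ weakly. Write $N_0=N_{U\setminus\{0\}}$. Passing to the limit in (9) for each fixed $w$, and then taking the supremum over $w$, yields

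$$t^2+N_0(u)^2\le s^{-2}.$$

Let $\tau>t$. Since $C$ is convex and contains $0$, it contains $(u_n,1)/\tau$ for all large $n$ in the subsequence. Being weakly closed, it also contains $(u,1)/\tau$. By (7),

$$\rho_0\ge\frac1{\tau^2+N_0(u)^2}\ge\frac1{\tau^2-t^2+s^{-2}}.$$

Letting $\tau\downarrow t$ gives $\rho_0\ge s^2$. ∎

**Proof of Corollary 4**

In case (a), Theorem 1 applies with $W=U\setminus\{0\}$ and gives $M\le\rho_0$. The reverse inequality always holds.

In the other cases we show that $C$ is closed and apply Theorem 3. Let $Tx=(Kx,L_1x)$. For a continuous linear functional $\varphi$ on $U\times\mathbb R$, the sublevel and superlevel sets of $\varphi\circ T$ in $\mathcal F$ are closed and convex, hence weakly closed. So $T$ is weakly continuous on $\mathcal F$, and it maps closed bounded convex subsets of $\mathcal F$ to weakly compact sets.

In case (b), it follows that $C=(T\mathcal F-T\mathcal F)/2$ is weakly compact. In case (c), $D=\mathcal F$. If $h_n\in D$ and $Th_n$ converges, then the $h_n$ lie in some closed ball $S$ by hypothesis. The limit therefore belongs to the weakly compact set $T(\mathcal F\cap S)\subseteq C$. ∎
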